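\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\deq}{\coloneqq}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\Cstar}{\mathcal C_{\rm star}}
\newcommand{\kl}[2]{\mathsf{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of the approximation guarantee for\\ star-structured variational inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Star-structured variational inference replaces a posterior by the closest law under which the leaf variables are independent given a root variable. Sheng, Wu, Zhu, Chewi and Pooladian bounded the resulting Kullback--Leibler error by the squared leaf--leaf interactions of the potential. We give a short proof of their bound, with the same constant and without their assumption that the minimizer is differentiable. The proof rests on one observation: the mean-field error of the leaves is a non-negative semiconcave function of the root, so its value controls its derivative. Semiconcavity also gives a short proof of their computational guarantee. There it removes two hypotheses and lowers the number of parameters from $\widetilde O(d^2/\epsilon^2)$ to $O(d^{3/2}/\epsilon^2)$.
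\end{abstract}

\section{Introduction}

Let $\pi\propto e^{-V}$ be a posterior distribution on $\R^d$, with $d\ge2$. When sampling from $\pi$ is too expensive, variational inference substitutes the member of a tractable family that is closest to $\pi$ in Kullback--Leibler (KL) divergence \citep{Blei}. The mean-field family of product measures discards all dependence, while structured families retain the dependence along a chosen graph \citep{Saul}. For hierarchical models the natural graph is a star. Its family $\Cstar$ consists of the laws under which the leaves $z_2,\dots,z_d$ are independent given the root $z_1$, and star-structured variational inference (SSVI) is the problem
\begin{equation}\tag{$\mathsf{SSVI}$}\label{eq:ssvi}
\pi^\star\in\operatorname*{arg\,min}_{\mu\in\Cstar}\kl{\mu}{\pi}\,.
\end{equation}

\citet{SWZCP} developed the theory of this problem for log-concave posteriors. Their approximation guarantee bounds $\kl{\pi^\star}{\pi}$, and their computational guarantee reduces \eqref{eq:ssvi} to a convex program of polynomial size. Both proofs differentiate the optimal conditional law of the leaves with respect to the root. This is delicate, and the required differentiability is assumed.

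We show that this step can be avoided. It is enough to study the optimal \emph{value} of the conditional problem, which is a function of one real variable.

\subsection{Contributions}

\paragraph{The approximation guarantee.}
Our main result is a new proof of \citet[Theorem~2.9]{SWZCP}, which in their notation reads
\[
\kl{\pi^\star}{\pi}\le\frac{L_V'}{2\ell_V'\ell_V^2}\sum_{2\le i<j\le d}\E_{\pi^\star}[(\partial_{ij}V)^2]\,;
\]
see Theorem~\ref{thm:main}. Let $h(x)$ be the mean-field error of the leaves when the root equals $x$. Both proofs use the chain rule, a mean-field bound on $h$, and a log-Sobolev inequality for the root, after which the task is to bound $h'$.

The original proof derives a self-consistency equation for the root from first-order optimality in Wasserstein space. It uses that equation to compute $h'$, and then applies Kantorovich duality, a transport inequality and a further log-Sobolev inequality. We replace all of these steps by the elementary fact that $h\ge0$ and $h''\le c$ imply $(h')^2\le2ch$.

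\paragraph{Structure of the minimizer.}
We also recover existence, uniqueness, self-consistency and regularity \citep[Theorems~2.2, 2.4 and~2.8]{SWZCP}; see Proposition~\ref{prop:min} and Theorem~\ref{thm:reg}. No measurable selection theorem or stability estimate is needed.

\paragraph{The computational guarantee.}
Semiconcavity shows that freezing the law of the leaves on a root interval of length $\delta$ costs only $O(\delta^2)$. We may therefore use leaf maps that are piecewise constant in the root. This proves a stronger form of \citet[Theorem~3.6]{SWZCP} with no estimates on mixed derivatives; see Theorem~\ref{thm:comp}. Neither this result nor Theorem~\ref{thm:reg} is used in the proof of the main theorem.

\subsection{Related work}

\paragraph{Variational inference under log-concavity.}
The closest work is \citet{SWZCP}, and we know of no other proof of their guarantees. The conditional description of $\pi^\star$ and the convex formulation over star-separable maps are theirs. The mean-field bound is due to \citet{LMY}, and our discretization of a single mean-field problem adapts \citet{JCP}. We prove everything we use from these three papers. The dependence of the mean-field minimizer and its value on the potential is studied by \citet{SWGN}.

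\paragraph{Semiconcavity and self-bounding.}
The inequality $(h')^2\le2ch$ is classical and is often named after \citet{Glaeser}. Inserting such a self-bounding estimate into an entropy inequality is a familiar device in concentration of measure \citep{BLM}. Our contribution is to notice that the conditional variational error is a function of this kind. For regularity we adapt the transport proof of Pr\'ekopa's theorem, which rests on \citet{McCann}, and the envelope argument of \citet{BS}.

\subsection{Notation}

Write $z=(x,y)$, with root $x=z_1$ and leaves $y=(y_2,\dots,y_d)$. Let $\cQ$ be the set of product probability measures on $\R^{d-1}$. For a law $\mu$ on $\R^d$, let $\mu_1$ be its root marginal and $\mu_x$ the conditional law of $y$ given $x$. We identify measures with their densities and put $\cH(\nu)\deq\int\nu\log\nu$, or $+\infty$ if $\nu$ has no density.

A function $g$ is \emph{$c$-convex} if $g-\frac c2|\cdot|^2$ is convex, \emph{$c$-semiconcave} if $g-\frac c2|\cdot|^2$ is concave, and \emph{$c$-smooth} if $\nabla g$ is $c$-Lipschitz. We normalize $V$ so that $\pi=e^{-V}$. As in \citet{SWZCP}, it is a standing assumption that $V\in C^2$ and
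\begin{equation}\tag{\textbf G}\label{G}
\sup_z|V(z)|\,e^{-c|z|^2}<\infty\qquad\text{for every }c>0\,.
\end{equation}

Section~\ref{sec:theory} uses the following classical facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:prek} If $\Phi(x,y)$ is convex, then so is $x\mapsto-\log\int e^{-\Phi(x,y)}\,\dd y$ \citep{Prekopa}.
\item\label{F:lsi} If $P\propto e^{-U}$ with $U:\R^n\to\R$ $a$-convex and $a>0$, then $P$ satisfies the log-Sobolev and Poincar\'e inequalities
\[
\kl QP\le\frac1{2a}\,\E_Q\Bigl|\nabla\log\frac QP\Bigr|^2\,,\qquad\Var_P(g)\le\frac1a\,\E_P|\nabla g|^2\,,
\]
whenever $\log(Q/P)$ and $g\in L^2(P)$ are locally Lipschitz \citep{BE,BL}.
\item\label{F:mccann} Let $\nu_0,\nu_1\in\cQ$ have densities and finite second moments. Let $(Y_0,Y_1)$ couple them monotonically in each coordinate, independently across coordinates. Then the law $\nu_t$ of $(1-t)Y_0+tY_1$ lies in $\cQ$, and $t\mapsto\cH(\nu_t)$ is convex on $[0,1]$ \citep{McCann}.
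\item\label{F:kl} The KL divergence obeys the chain rule and is jointly weakly lower semicontinuous. If $(P_k)$ is tight and $\sup_k\kl{Q_k}{P_k}<\infty$, then $(Q_k)$ is tight \citep{DE}.
\end{enumerate}

\section{The theory of SSVI via a value function}\label{sec:theory}

We consider the following hypotheses, with positive constants $K,\ell,L,m$:
\begin{gather}
\partial_{11}V\le K\,,\tag{\textbf R}\label{R}\\
\nabla_y^2V\succeq\ell I\,,\tag{\textbf{P1}}\label{P1}\\
\nabla_y^2V\preceq LI\,,\tag{\textbf{P2}}\label{P2}\\
\partial_{11}V-\frac1\ell\,\Bigl\|\sum_{j\ge2}(\partial_{1j}V)^2\Bigr\|_{L^\infty}\ge m\,.\tag{\textbf{RD}}\label{RD}
\end{gather}
These are the hypotheses of \citet{SWZCP}, with $(K,\ell,L,m)=(L_V'/2,\ell_V,L_V,\ell_V')$. We use the root domination condition \eqref{RD} only through the weaker condition
\begin{equation}\tag{\textbf C}\label{C}
(x,y)\mapsto V(x,y)-\tfrac m2\,x^2\quad\text{is convex}\,.
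\end{equation}
To see that \eqref{P1} and \eqref{RD} imply \eqref{C}, put $b=(\partial_{1j}V)_{j\ge2}$. For $w=(s,v)\in\R\times\R^{d-1}$,
\[
\langle w,\nabla^2V\,w\rangle\ge\partial_{11}V\,s^2+2s\langle b,v\rangle+\ell|v|^2\ge(\partial_{11}V-|b|^2/\ell)\,s^2\ge ms^2\,.
\]
The main theorem is proved in Section~\ref{sec:main}. The supporting proofs are in Appendix~\ref{app:theory}.

\subsection{The minimizer}

Assume \eqref{P1}, and define
\[
W(x)\deq-\log\int e^{-V(x,y)}\,\dd y\,,\qquad F(x,\nu)\deq\int V(x,y)\,\nu(\dd y)+\cH(\nu)\,,
\]
with $F\deq+\infty$ if $\nu$ has infinite second moment. Then $\pi_1=e^{-W}$. Since $\pi_x$ has Gaussian tails, $\kl\nu{\pi_x}=F(x,\nu)-W(x)$ for every $\nu$. The value and the error of the conditional mean-field problem are
\[
f(x)\deq\inf_{\nu\in\cQ}F(x,\nu)\,,\qquad h(x)\deq f(x)-W(x)=\inf_{\nu\in\cQ}\kl\nu{\pi_x}\ge0\,.
\]
Both are finite, as one sees by taking $\nu$ uniform on a cube. For fixed $x$ we have the following result of \citet{LMY}, whose proof we include.

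\begin{lemma}[Mean-field bound]\label{lem:mf}
Under \eqref{P1}, $F(x,\cdot)$ has a unique minimizer $q_x=\bigotimes_{i\ge2}q_{x,i}$ in $\cQ$. Its factors satisfy
\begin{equation}\label{eq:leaf}
q_{x,i}\propto e^{-V_{x,i}}\,,\qquad V_{x,i}(y_i)\deq\int V(x,y)\prod_{j\ge2,\,j\ne i}q_{x,j}(\dd y_j)\,,
\end{equation}
and $V_{x,i}$ is $C^1$ and $\ell$-convex. Moreover,
\begin{equation}\label{eq:mf}
h(x)\le\frac1{\ell^2}\sum_{2\le i<j\le d}\int(\partial_{ij}V(x,y))^2\,q_x(\dd y)\,.
\end{equation}
\end{lemma}

The chain rule assembles these conditional solutions into the solution of \eqref{eq:ssvi}.

\begin{proposition}[Existence and uniqueness]\label{prop:min}
Under \eqref{P1}, the unique solution of \eqref{eq:ssvi} is $\pi^\star(\dd x,\dd y)=p^\star(\dd x)\,q_x(\dd y)$, where $p^\star\propto e^{-f}=e^{-h}\pi_1$. For every $\mu\in\Cstar$,
\begin{equation}\label{eq:excess}
\kl\mu\pi-\kl{\pi^\star}\pi=\kl{\mu_1}{p^\star}+\int\bigl(F(x,\mu_x)-f(x)\bigr)\,\mu_1(\dd x)\,.
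\end{equation}
\end{proposition}

\subsection{Approximation quality via semiconcavity}\label{sec:main}

A non-negative function with curvature bounded above cannot be steep where it is small.

\begin{lemma}[Self-bounding]\label{lem:self}
Let $g:\R\to[0,\infty)$ be $c$-semiconcave, with $c\ge0$. Then $g$ is locally Lipschitz, and
\begin{enumerate}[label=(\roman*)]
\item $g'(a)^2\le2c\,g(a)$ wherever $g'(a)$ exists;
\item $g(a+t)\le2g(a)+ct^2$ for all $a,t\in\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Finite concave functions are locally Lipschitz. For (i), we have $0\le g(a+t)\le g(a)+g'(a)\,t+\frac c2t^2$ for all $t$, so the discriminant is non-positive. For (ii), concavity gives $g(a+t)+g(a-t)\le2g(a)+ct^2$, and $g(a-t)\ge0$.
\end{proof}

\begin{theorem}[Approximation guarantee]\label{thm:main}
Assume \eqref{R}, \eqref{P1}, and either \eqref{RD} or merely \eqref{C}. Then
\[
\kl{\pi^\star}\pi\le\frac Km\int h\,\dd p^\star\le\frac K{m\ell^2}\sum_{2\le i<j\le d}\E_{\pi^\star}[(\partial_{ij}V)^2]\,.
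\]
\end{theorem}
\begin{proof}
By \eqref{R}, each $V(\cdot,y)$ is $K$-semiconcave. The concavity inequality survives averaging over $y$, adding $\cH(\nu)$, and taking the infimum over $\nu$. Hence $f$ is $K$-semiconcave. By \eqref{C} and \ref{F:prek}, $W$ is $m$-convex. Therefore $h=f-W\ge0$ is $(K-m)$-semiconcave, where $K\ge m$ by \eqref{R} and \eqref{C}.

Since $p^\star\propto e^{-h}\pi_1$, the log-Sobolev inequality for $\pi_1=e^{-W}$ and Lemma~\ref{lem:self}(i) give
\[
\kl{p^\star}{\pi_1}\le\frac1{2m}\int(h')^2\,\dd p^\star\le\Bigl(\frac Km-1\Bigr)\int h\,\dd p^\star\,.
\]
By the chain rule, $\kl{\pi^\star}\pi=\kl{p^\star}{\pi_1}+\int h\,\dd p^\star$, which proves the first inequality. The second is \eqref{eq:mf} integrated against $p^\star$.
\end{proof}

The constant $K/(m\ell^2)$ equals $L_V'/(2\ell_V'\ell_V^2)$, so this is the original bound. The first inequality also interprets it: the total error is at most $K/m$ times the average error of the leaves.

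\subsection{Self-consistency and regularity}

The equation for the root, from which the original argument starts, follows from the convexity of $f$.

\begin{theorem}[Regularity]\label{thm:reg}
Assume \eqref{P1} and \eqref{C}. Then $f$ is $m$-convex and $C^1$, and
\begin{equation}\label{eq:root}
p^\star(x)\propto\exp\Bigl(-\int_0^x\!\int\partial_1V(s,y)\,q_s(\dd y)\,\dd s\Bigr)\,.
\end{equation}
If \eqref{R} holds, then $f$ is $K$-smooth. If \eqref{P2} holds, then every $V_{x,i}$ is $L$-smooth.
\end{theorem}

A strongly convex $V$ satisfies \eqref{P1} and \eqref{C}. Thus the self-consistency equations \eqref{eq:leaf} and \eqref{eq:root} hold for such $V$ with no a priori differentiability of $\pi^\star$.

\section{Computational guarantees via frozen leaves}\label{sec:comp}

In this section we assume only that
\begin{equation}\tag{\textbf S}\label{S}
0\prec\alpha I\preceq\nabla^2V\preceq\beta I\,,\qquad\kappa\deq\beta/\alpha\,.
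\end{equation}
The next lemma shows that this covers the setting of \citet{SWZCP}.\footnote{Their Lemma~2.6 gives the constants $\ell\wedge m$ and $K\vee L$, which need adjusting. The Hessian $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ has $K=2$ and $\ell=L=m=1$, but eigenvalues $(3\pm\sqrt5)/2$.} Proofs are in Appendix~\ref{app:comp}.

\begin{lemma}\label{lem:const}
Conditions \eqref{R}, \eqref{P1}, \eqref{P2} and \eqref{C} imply \eqref{S} with $\alpha=m\ell/(\ell+4K)$ and $\beta=K+L$.
\end{lemma}

Conversely, \eqref{S} implies these four conditions with $\ell=m=\alpha$ and $K=L=\beta$. So under \eqref{S}, the functions $f$ and $V_{x,i}$ are all $\alpha$-convex and $\beta$-smooth.

\subsection{Star-separable maps}

Let $\gamma=\mathcal N(0,1)$ and $\rho=\gamma^{\otimes d}$, and let $\|\cdot\|$ be the norm of $L^2(\rho)$. We need one more classical fact.
\begin{enumerate}[label=(F\arabic*),start=5]
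\item\label{F:caff} If $U:\R\to\R$ is $\alpha$-convex and $\beta$-smooth, then the increasing map $T$ with $T_\#\gamma\propto e^{-U}$ satisfies $\beta^{-1/2}\le T'\le\alpha^{-1/2}$ \citep{Caffarelli}.
\end{enumerate}
Let $\cT\subset L^2(\rho)$ be the convex set of maps
\[
T(u)=\bigl(T_1(u_1),\,T_2(u_2;u_1),\dots,T_d(u_d;u_1)\bigr)
\]
such that each $T_i$ is absolutely continuous in $u_i$, with bounded derivative $\partial_iT_i\ge\beta^{-1/2}$. Since $T_1$ is invertible, $T_\#\rho\in\Cstar$. Changing variables one coordinate at a time gives
\begin{equation}\label{eq:obj}
\cF(T)\deq\kl{T_\#\rho}\pi=\int\Bigl(V(T)-\sum_{i=1}^d\log\partial_iT_i\Bigr)\,\dd\rho+\cH(\rho)\,,
\end{equation}
so $\cF$ is $\alpha$-convex on $\cT$. Let $T_1^\star$ and $T_i^\star(\cdot\,;u_1)$ be the increasing maps from $\gamma$ to $p^\star$ and to $q_{T_1^\star(u_1),i}$. Then $T^\star_\#\rho=\pi^\star$, and $T^\star\in\cT$ by \ref{F:caff}. Hence $T^\star$ minimizes $\cF$, and
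\begin{equation}\label{eq:growth}
\frac\alpha2\,\|T-T^\star\|^2\le\cF(T)-\cF(T^\star)\qquad\text{for all }T\in\cT\,.
\end{equation}
No derivative of a leaf map in $u_1$ appears in \eqref{eq:obj}, so the leaf maps are free to jump in $u_1$.

\subsection{A finite-dimensional family and projected gradient descent}

For an integer $N\ge1$, let $[u]_N$ be $u\in\R$ rounded toward zero to the grid
\[
B_N\deq\{k/(N-|k|):k\in\mathbb Z,\ |k|<N\}\,.
\]
We call the $2N-1$ level sets of $[\,\cdot\,]_N$ \emph{cells}. The grid has spacing $1/N$ in the variable $u/(1+|u|)$, and therefore
\begin{equation}\label{eq:grid}
|u-[u]_N|\le(1+|u|)^2/N\qquad\text{for all }u\in\R\,.
\end{equation}
Let $\cS_N$ be the set of continuous functions on $\R$ that are affine on each cell, with slopes at least $\beta^{-1/2}$. Let $\cT_{M,N}\subset\cT$ consist of the maps
\begin{equation}\label{eq:family}
S(u)=\bigl(S_1(u_1),\,S_{2,[u_1]_M}(u_2),\dots,S_{d,[u_1]_M}(u_d)\bigr)\,,
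\end{equation}
where $S_1\in\cS_N$ and $S_{i,b}\in\cS_N$ for $i\ge2$ and $b\in B_M$. The slopes and the values at zero parametrize $\cT_{M,N}$ linearly by a closed convex set of dimension at most $4dMN$. The family depends on $V$ only through $\beta$. By continuity and strong convexity, $\cF$ has a unique minimizer $\widehat T$ on it.

\begin{theorem}[Convex parametrization]\label{thm:comp}
Under \eqref{S}, there is a universal constant $C$ such that, for all $M,N\ge1$,
\[
\frac\alpha2\,\|\widehat T-T^\star\|^2\le\cF(\widehat T)-\cF(T^\star)\le C\,\Bigl(\frac{\kappa^3d}{N^2}+\frac\kappa{M^2}\Bigr)\,.
\]
For $0<\epsilon\le\alpha^{-1/2}$, suitable choices $N\asymp\sqrt{\kappa^3d/\alpha}/\epsilon$ and $M\asymp\sqrt{\kappa/\alpha}/\epsilon$ therefore give $\|\widehat T-T^\star\|\le\epsilon$ with $O(\kappa^2d^{3/2}/(\alpha\epsilon^2))$ parameters.
\end{theorem}

With Lemma~\ref{lem:const}, this implies \citet[Theorem~3.6]{SWZCP}, which uses $O((d^2/\epsilon^2)\log(d/\epsilon^2))$ parameters. That theorem also assumes a strengthened root domination condition (\textbf{RD}$+$), a growth bound (\textbf{GR}) on the second root derivative of $T^\star$, and twice differentiability of the minimizer. None of these is needed here.

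The new family also admits an analogue of their Theorem~3.8, with an explicit condition number. As in that theorem, gradients and projections are exact.

\begin{proposition}[Iteration complexity]\label{prop:pgd}
Assume \eqref{S}. Run projected gradient descent for $\cF$ on $\cT_{M,N}$, in the $L^2(\rho)$ inner product and with step size $1/(90\beta N^2)$. Then
\[
\|T^{(t)}-\widehat T\|^2\le\Bigl(1-\frac1{90\kappa N^2}\Bigr)^t\,\|T^{(0)}-\widehat T\|^2\,.
\]
\end{proposition}

\section{Beyond product leaves and scalar roots}

The proof of the first inequality in Theorem~\ref{thm:main} uses neither the product structure of $\cQ$ nor the dimension of the root. Let $x\in\R^k$, and suppose that $\nabla_x^2V\preceq KI$, that $V-\frac m2|x|^2$ is convex, and that \eqref{P1} holds. Let $\cQ$ be any fixed class of laws for which $h$ is finite, such as Gaussians or block products. With $p^\star\propto e^{-h}\pi_1$, the same argument gives
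\[
\inf_p\Bigl\{\kl p{\pi_1}+\int h\,\dd p\Bigr\}\le\frac Km\int h\,\dd p^\star\,.
\]
This does not settle the case of deeper trees. There the conditional law of a grandchild given its parent may not depend on the root, so the conditional problems for different values of $x$ are coupled.

\appendix

\section{Proofs from Section~\ref{sec:theory}}\label{app:theory}

Two bounds justify the limits and derivatives under integrals below. First, \eqref{P1} gives
\begin{equation}\label{eq:coercive}
V(x,y)\ge\tfrac\ell4\,|y|^2-C_x\,,\qquad\text{with $C_x$ locally bounded in $x$}\,.
\end{equation}
Second, a convex function $U$ satisfies $|\nabla U(z)|\le2\sup_{|w-z|\le1}|U(w)|$. So if $U$ obeys the growth bound \eqref{G}, then $\nabla U$ does too.

\begin{proof}[Proof of Lemma~\ref{lem:mf}]
We follow \citet{LMY}. A minimizer $q_x$ exists by \ref{F:kl}, because $\cQ$ is weakly closed. If $\nu_0,\nu_1$ are minimizers, then \ref{F:mccann} and \eqref{P1} give $F(x,\nu_{1/2})\le f(x)-\frac\ell8\,\E|Y_0-Y_1|^2$. Hence $\nu_0=\nu_1$.

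With the other factors fixed, $q_{x,i}$ minimizes $r\mapsto\int V_{x,i}\,\dd r+\cH(r)$. The function $V_{x,i}$ is finite $q_{x,i}$-a.e.\ and is at least $\frac\ell4y_i^2-C_x$, so $Z\deq\int e^{-V_{x,i}}\in(0,\infty)$. The functional equals $\kl r{e^{-V_{x,i}}/Z}-\log Z$, which proves \eqref{eq:leaf}. In particular, $q_x$ has Gaussian tails. By \eqref{G}, $V_{x,i}$ is therefore finite and $C^1$, with $V_{x,i}'(y_i)=\E_{q_x}[\partial_iV\mid y_i]$. It is $\ell$-convex because it is an average of $\ell$-convex functions.

Finally, apply the log-Sobolev inequality for $\pi_x$, and then the Poincar\'e inequality for $\bigotimes_{j\ne i}q_{x,j}$:
\[
h(x)=\kl{q_x}{\pi_x}\le\frac1{2\ell}\sum_{i\ge2}\E_{q_x}\bigl[\Var_{q_x}(\partial_iV\mid y_i)\bigr]\le\frac1{2\ell^2}\sum_{i,j\ge2,\ i\ne j}\E_{q_x}[(\partial_{ij}V)^2]\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:min}]
We first check measurability. Let $x_k\to x$. By dominated convergence, \eqref{eq:coercive} gives $W(x_k)\to W(x)$ and $\pi_{x_k}\to\pi_x$, while \eqref{G} gives $F(x_k,q_x)\to F(x,q_x)$. Thus $\limsup_kh(x_k)\le h(x)$. By \ref{F:kl}, the sequence $(q_{x_k})$ is tight, and each limit point $\nu\in\cQ$ satisfies $\kl\nu{\pi_x}\le h(x)$. Uniqueness forces $\nu=q_x$. So $x\mapsto q_x$ is weakly continuous and $h$ is upper semicontinuous, and $\pi^\star$ is a well-defined element of $\Cstar$.

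For $\mu\in\Cstar$, the chain rule gives
\begin{align*}
\kl\mu\pi&=\kl{\mu_1}{\pi_1}+\int h\,\dd\mu_1+\int\bigl(F(x,\mu_x)-f(x)\bigr)\,\mu_1(\dd x)\\
&=-\log\int e^{-h}\,\dd\pi_1+\kl{\mu_1}{p^\star}+\int\bigl(F(x,\mu_x)-f(x)\bigr)\,\mu_1(\dd x)\,.
\end{align*}
The last two terms are non-negative, and both vanish exactly when $\mu=\pi^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Let $x_t=(1-t)x_0+tx_1$, and let $\nu_t$ interpolate between $q_{x_0}$ and $q_{x_1}$ as in \ref{F:mccann}. By \eqref{C},
\[
f(x_t)\le F(x_t,\nu_t)\le(1-t)f(x_0)+tf(x_1)-\tfrac m2\,t(1-t)(x_0-x_1)^2\,,
\]
so $f$ is $m$-convex. The function $F(\cdot,q_x)$ lies above $f$ and touches it at $x$. It is differentiable, since $\nabla V$ obeys \eqref{G}. Hence the only subgradient of $f$ at $x$ is $\int\partial_1V(x,y)\,q_x(\dd y)$. This shows that $f$ is $C^1$ and proves \eqref{eq:root}.

Under \eqref{R}, $f$ is $K$-semiconcave, as in the proof of Theorem~\ref{thm:main}. Under \eqref{P2}, $V_{x,i}$ is $L$-semiconcave by averaging. A differentiable function on $\R$ that is convex and $c$-semiconcave is $c$-smooth.
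\end{proof}

\section{Proofs from Section~\ref{sec:comp}}\label{app:comp}

Here $\lesssim$ hides only universal constants.

\begin{proof}[Proof of Lemma~\ref{lem:const}]
Let $A=\nabla^2V(z)\succeq0$, and consider the seminorm $|w|_A\deq\langle w,Aw\rangle^{1/2}$ of $w=(s,v)$. The triangle inequality gives $|w|_A\le\sqrt K\,|s|+\sqrt L\,|v|\le\sqrt{K+L}\,|w|$. By \eqref{C}, $\sqrt m\,|s|\le|w|_A$. Hence $\sqrt\ell\,|v|\le|w|_A+\sqrt K\,|s|\le2\sqrt{K/m}\,|w|_A$. Together these give $|w|^2\le\frac{\ell+4K}{m\ell}\,|w|_A^2$.
\end{proof}

The next lemma discretizes a single mean-field problem. It adapts the argument of \citet{JCP} to our grid.

\begin{lemma}\label{lem:disc}
Let $P\propto e^{-U}$, where $U:\R^n\to\R$ is $\alpha$-convex and $\beta$-smooth. Suppose that $q=\bigotimes_iq_i$ satisfies $q_i\propto e^{-U_i}$, with $U_i\deq\int U\prod_{j\ne i}\dd q_j$. Then there are $\alpha^{-1/2}$-Lipschitz functions $S_1,\dots,S_n\in\cS_N$ such that $\nu\deq\bigotimes_i(S_i)_\#\gamma$ satisfies
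\[
\kl\nu P-\kl qP\lesssim\kappa^3n/N^2\,.
\]
\end{lemma}
\begin{proof}
Expectations are under $\gamma^{\otimes n}$. Let $T_i$ be the increasing map from $\gamma$ to $q_i$. Each $U_i$ is $\alpha$-convex and $\beta$-smooth, so \ref{F:caff} applies. Differentiating the identity $\log T_i'(u)=U_i(T_i(u))-u^2/2+\text{const}$ gives
\begin{equation}\label{eq:ode}
T_i''/T_i'=U_i'(T_i)\,T_i'-u\,.
\end{equation}
The function $U_i'\circ T_i$ is $\beta\alpha^{-1/2}$-Lipschitz and has mean $\int U_i'\,\dd q_i=0$. Its modulus is therefore at most $\beta\alpha^{-1/2}(1+|u|)$, and \eqref{eq:ode} yields $|T_i''(u)|\le2\kappa\alpha^{-1/2}(1+|u|)$.

Define $S_i\in\cS_N$ by $S_i'(u)=T_i'([u]_N)$ and $\E S_i=\E T_i$, and put $D_i\deq S_i-T_i$. By \eqref{eq:grid}, $|D_i'(u)|\le2\kappa\alpha^{-1/2}(1+|u|)^3/N$. With the Poincar\'e inequality for $\gamma$, we obtain
\[
\E[D_i^2]\le\E[(D_i')^2]\lesssim\frac{\kappa^2}{\alpha N^2}\,.
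\]
Both $U$ and the restriction of $-\log$ to $[\beta^{-1/2},\infty)$ are $\beta$-smooth. Hence
\begin{align*}
\kl\nu P-\kl qP&=\E\Bigl[U(S)-U(T)-\sum_i\log\frac{S_i'}{T_i'}\Bigr]\\
&\le\sum_i\E\Bigl[U_i'(T_i)\,D_i-\frac{D_i'}{T_i'}\Bigr]+\frac\beta2\sum_i\E\bigl[D_i^2+(D_i')^2\bigr]\,.
\end{align*}
Put $\varphi_i\deq D_i/T_i'$. By \eqref{eq:ode}, the $i$-th term of the first sum is $\E[u_i\varphi_i-\varphi_i']$. It vanishes by Gaussian integration by parts, as $\varphi_i$ and $\varphi_i'$ grow at most polynomially. The remaining term is $\lesssim\kappa^3n/N^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
By \eqref{eq:growth} and the optimality of $\widehat T$, it suffices to bound $\cF(S)-\cF(T^\star)$ for one map $S\in\cT_{M,N}$.

For the root, apply Lemma~\ref{lem:disc} with $n=1$ and $U=f$. This gives an $\alpha^{-1/2}$-Lipschitz function $S_1\in\cS_N$ with $\kl{(S_1)_\#\gamma}{p^\star}\lesssim\kappa^3/N^2$.

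For the leaves, fix $b\in B_M$ and apply the lemma with $U=V(S_1(b),\cdot)$ and $q=q_{S_1(b)}$. This gives functions $S_{i,b}\in\cS_N$ and a law $\nu_b\in\cQ$ such that
\[
g_b\deq F(\cdot,\nu_b)-f\qquad\text{satisfies}\qquad g_b(S_1(b))\lesssim\kappa^3d/N^2\,.
\]
The function $g_b$ is finite and non-negative. It is $\beta$-semiconcave, because $F(\cdot,\nu_b)$ is $\beta$-semiconcave and $f$ is convex. For $b=[u]_M$, Lemma~\ref{lem:self}(ii) and \eqref{eq:grid} therefore give
\[
g_b(S_1(u))\le2g_b(S_1(b))+\kappa\,|u-b|^2\lesssim\frac{\kappa^3d}{N^2}+\frac{\kappa\,(1+|u|)^4}{M^2}\,.
\]
Let $S$ be the map \eqref{eq:family} with these components. By \eqref{eq:excess},
\[
\cF(S)-\cF(T^\star)=\kl{(S_1)_\#\gamma}{p^\star}+\int g_{[u]_M}(S_1(u))\,\gamma(\dd u)\lesssim\frac{\kappa^3d}{N^2}+\frac\kappa{M^2}\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pgd}]
Let $D$ be the difference of two maps in $\cT_{M,N}$. By \eqref{eq:obj}, the second derivative of $\cF$ in direction $D$, at any point of $\cT_{M,N}$, lies between $\alpha\|D\|^2$ and $\beta\|D\|^2+\beta\sum_i\|\partial_iD_i\|^2$.

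The point of a cell nearest to zero is some $b\in B_N$, and $|b|\le N-1$. The cell contains an interval of length $1/N$ with endpoint $b$, on which the Gaussian density drops by at most a factor $e$. So $\gamma$ conditioned on the cell has density at most $eN$, and hence variance at least $1/(12e^2N^2)$. Since $D_i$ is affine in $u_i$ on each cell, it follows that $\|\partial_iD_i\|^2\le12e^2N^2\|D_i\|^2$.

Thus $\cF$ is $\alpha$-convex and $\Lambda$-smooth on $\cT_{M,N}$, with $\Lambda=90\beta N^2$. For such a function, each projected gradient step of size $1/\Lambda$ multiplies the squared distance to the minimizer by at most $1-\alpha/\Lambda$ \citep[Theorem~10.29]{Beck}.
\end{proof}

\end{document}
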